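# Minimax Wasserstein deconvolution of smooth densities with zeros under vanishing Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We find, up to powers of $\log n$, the minimax rate in Wasserstein distance of order $2\le p<\infty$ for estimating a smooth density from $n$ observations with known Gaussian noise. The density belongs to a fixed, sufficiently large $\alpha$-Hölder ball on $\mathbb R^d$ and is supported in the unit ball. It has no lower bound and no shape constraint. For all $d\ge1$, all $\alpha>0$ and every possibly singular noise covariance with largest eigenvalue $\sigma^2\le1$, the $p$th power of the rate is

$$n^{-1/2}+n^{-\frac{\alpha+p}{\alpha+d}}+\sigma^{\alpha+p}+\sum_{\substack{k\ \mathrm{even}\\ 2p+2<k<\alpha}}\Big(\frac{\sigma^{k-1}}{n}\Big)^{\frac{\alpha(k+p+1)}{k(2\alpha+d-1)}}.$$

Sampling accounts for the first two terms and inversion for the third. The term indexed by $k$ comes from a zero of order $k$ along a hypersurface, which the noise fills with observations from denser regions. For $p=2$ these additional terms never affect the rate when $d\le22$. In each dimension $d\ge23$ they make it polynomially slower at some smoothness and noise level.

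**Keywords.** Wasserstein deconvolution, vanishing noise, vanishing densities, minimax rates, semialgebraic sets.

**MSC 2020.** Primary 62G07; Secondary 62C20, 49Q22, 14P10.

**Contents**

1. Introduction
2. The minimax transition for densities with zeros
3. Transport near the zeros of a polynomial
4. Upper bound at every noise level
5. Matching lower bounds
6. Relation to smooth estimation and deconvolution

## 1 Introduction

When the noise shrinks with the sample size, one expects the deconvolution risk to be the risk with clean data plus the size of the features that the noise erases. Schubr [1] proved this additive law in $W_2$, with sharp logarithms, for densities whose potentials have two-sided curvature bounds. Those densities are positive everywhere. Once zeros are allowed, even the clean problem is delicate. For $p\ge2$, Niles-Weed and Berthet [2] obtained nearly matching bounds when the Hölder exponent is below one. The extension of their theory to further classes is posed in [3, §2.9].

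This article removes the shape constraint and treats all orders of smoothness together with vanishing noise. Let $\sigma^2\le1$ be the largest noise variance and let $2\le p<\infty$. Theorem 2.1 shows that the minimax value of $\mathbb EW_p^p$ over a sufficiently large ball of compactly supported $\alpha$-Hölder densities is, up to logarithmic factors,

$$\Gamma_n(\sigma)=n^{-1/2}+n^{-\frac{\alpha+p}{\alpha+d}}+\sigma^{\alpha+p}+\sum_{\substack{k\ \mathrm{even}\\ 2p+2<k<\alpha}}\Big(\frac{\sigma^{k-1}}{n}\Big)^{\frac{\alpha(k+p+1)}{k(2\alpha+d-1)}}.\tag{1}$$

The sum has the following origin. Suppose the density behaves like $x_1^k$. A smooth perturbation of height $E$ dominates it in a layer of width $w=E^{1/k}$. The mass added to this layer must travel a distance of order $w$, at cost $Ew^{p+1}$ per unit area. Clean data reveal that mass quickly, because the layer is otherwise almost empty. Noise of size $\sigma\gg w$ raises the background in the layer to $\sigma^k$ and conceals it. This happens even when the perturbation is far too wide to be damped by the noise.

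Say that the *additive law* holds if the first three terms of (1) give the rate, up to logarithmic factors, uniformly over $0\le\sigma\le1$.

**Corollary 1.1 (The quadratic distance).** *Take $p=2$ in Theorem 2.1. The additive law holds whenever $d\le22$ or $\alpha\le18$. For every $d\ge23$ it fails by a power of $n$ at $\alpha=d-4$. At this smoothness and $\sigma=n^{-1/d}$, the minimax $W_2$ risk is $n^{-b_d+o(1)}$ with $b_d\to1/6$ as $d\to\infty$, whereas the additive law predicts the exponent $1/4$.*

*Proof.* Write $\sigma=n^{-u}$ and $N=\max(2\alpha+4,\alpha+d)$. The first three terms have exponent $(\alpha+2)\min(u,1/N)$. The term indexed by $k$ has exponent

$$a_k(u)=\frac{\alpha(k+3)(1+(k-1)u)}{k(2\alpha+d-1)}.$$

Since $a_k(u)$ increases and $a_k(u)/u$ decreases, it suffices to compare the two at $u=1/N$. Thus the additive law fails exactly when some even $k$ with $6<k<\alpha$ satisfies

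$$\alpha(k+3)(N+k-1)<k(2\alpha+d-1)(\alpha+2).\tag{2}$$

As a function of real $d$, the right side minus the left increases up to $d=\alpha+4$ and then decreases. Its maximum is

$$q_k(\alpha)=(k-6)\alpha^2-(k^2-3k+9)\alpha+6k.$$

This is convex in $\alpha$. Moreover $q_k(k)=-3k^2-3k<0$ and $q_k(18)=-6(3k^2-64k+351)<0$, the last quadratic having negative discriminant. Hence (2) forces $\alpha>18$.

If also $d\le22$, then $N=2\alpha+4$ and (2) gives $6\alpha+(k+3)^2<25k+42k/\alpha$. With $\alpha>18$ this implies $3k^2-64k+351<0$, which is impossible. Conversely, $q_{12}(\alpha)=6\alpha^2-117\alpha+72>0$ for $\alpha\ge19$.

Finally, at $\alpha=d-4$ we have $a_k(1/d)=\frac{\alpha}{3(\alpha+1)}(1+\frac3k)(1+\frac{k-1}d)$. Taking $k$ near $\sqrt d$ shows that its minimum over $k$ tends to $1/3$. □

Section 2 states the theorem, and Section 3 proves the deterministic transport estimates. Sections 4 and 5 establish the upper and lower bounds. Section 6 discusses earlier work and the cases left open.

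## 2 The minimax transition for densities with zeros

The rate depends on the noise covariance only through its largest eigenvalue. We prove the upper bound for isotropic noise and the lower bounds for noise of rank one.

### 2.1 The experiment and the minimax rate

Fix $d\ge1$, $\alpha>0$ and $2\le p<\infty$, and put $m=\lceil\alpha\rceil-1$. Let $\mathcal H$ consist of the probability densities $f\in C^m(\mathbb R^d)$ supported in the closed unit ball for which

$$\max_{0\le j\le m}\sup_x\|\nabla^jf(x)\|+\sup_{x\ne y}\frac{\|\nabla^mf(x)-\nabla^mf(y)\|}{|x-y|^{\alpha-m}}\le L.$$

Tensor norms are Euclidean, so the class is invariant under rotations.

The data are $Y_i=X_i+Z_i$ for $1\le i\le n$. Here $X_i$ has density $f\in\mathcal H$, $Z_i\sim N(0,\Sigma)$ with $\Sigma$ known, and all these variables are independent. For $q\in\{1,p\}$ let

$$\mathcal R_{n,q}(\Sigma)=\inf_{\widehat f}\sup_{f\in\mathcal H}\big(\mathbb E\,W_p(\widehat f,f)^q\big)^{1/q},$$

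where $\widehat f$ ranges over measurable estimators with values in the probability measures. Densities are identified with their measures.

**Theorem 2.1.** *Let $2\le p<\infty$ and $L\ge L_0$, where $L_0$ depends only on $d$ and $\alpha$. There are $C$ and $n_0$, depending only on $d,\alpha,p,L$, such that for $n\ge n_0$ and every $\Sigma\succeq0$ with $\sigma^2=\|\Sigma\|_{\mathrm{op}}\le1$,*

$$(\log n)^{-C}\,\Gamma_n(\sigma)\le\mathcal R_{n,1}(\Sigma)^p\le\mathcal R_{n,p}(\Sigma)^p\le(\log n)^{C}\,\Gamma_n(\sigma).$$

The theorem gives the exact minimax exponent whenever $\sigma$ is zero or a negative power of $n$. For fixed positive noise it says only that the risk is logarithmic. At $\sigma=0$ the rate is the one in the lower bound of [2, Theorem 5], which [2, Theorem 6] attains for $\alpha<1$.

### 2.2 Covariance completion and local scales

Constants $c,C$ depend only on $d,\alpha,p,L$, and $n$ is large. We write $a\lesssim b$ for $a\le C(\log n)^Cb$. The symbol $\asymp$ means equality up to constants, without logarithms.

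Put $D_n=\Gamma_n(0)$. Considering the two sides of $r=n^{-1/(\alpha+d)}$ separately gives

$$r^p\min\big\{r^\alpha,\ (r^{\alpha-d}/n)^{1/2}\big\}\le D_n\qquad(0<r\le1).\tag{3}$$

As in [1], we may add independent Gaussian noise to the observations when proving the upper bound. Averaging the resulting estimate over that noise removes the randomization, since $W_p^p$ is convex in its first argument. We have $\Gamma_n(2\sigma)\le C\Gamma_n(\sigma)$. Also $\Gamma_n(1/n)\le CD_n$, because $\alpha(k+p+1)\ge2(\alpha+p)$ for each $k$ in (1). In Sections 3 and 4 we therefore assume that $\Sigma$ is $\sigma^2$ times the identity, where $\sigma\in[1/n,1]$ is a power of two. Let $\gamma_\sigma$ be the noise density.

A *cell* is a cube $I$ of the grid of mesh $\sigma$. Its center is $x_I$ and its volume is $|I|$. Put $C_0=\sqrt d+m+1$, and let $I^*$ be the closed ball of radius $3C_0\sigma$ about $x_I$. For dyadic $r\in[\sigma,1]$, an *$r$-cube* is an axis-parallel cube of side $2r$ that is centered at a point of $r\mathbb Z^d$ and meets the ball of radius $1+\sqrt d$ about zero. There are $O(r^{-d})$ such cubes, and each is a union of cells.

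For $f,g\in\mathcal H$ set

$$\mu=f+g,\qquad e=f-g,\qquad \rho_I=\sigma^\alpha+\sup_I\mu,\qquad E_I=\sigma^\alpha+\sup_I|e|.$$

Thus $E_I\le\rho_I\le C$. Taylor's formula and the equivalence of norms on polynomials of degree at most $m$ give

$$\max_{j\le m}\sigma^j\|\nabla^j\mu(x_I)\|\le C\rho_I,\qquad \mu*\gamma_\sigma\le C\rho_I\ \text{ on }I^*.\tag{4}$$

For the second bound, use the first to obtain $\mu(x_I+\sigma z)\le C\rho_I(1+|z|)^\alpha$ for all $z$.

## 3 Transport near the zeros of a polynomial

We first show that local transports may borrow mass from $f+g$. We then construct transports within the level sets of a polynomial and away from its zeros. The last estimate counts the cells where a zero of high order can occur.

### 3.1 Borrowed mass

We use $W_p^p$ for the optimal cost between any two nonnegative measures of equal finite mass. It is subadditive under sums of such pairs.

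**Lemma 3.1.** *Suppose $f-g=a-b$, where $0\le a,b\le K\mu$ for an integer $K\ge1$. Then $W_p^p(f,g)\le CK^{p-1}W_p^p(a,b)$.*

*Proof.* Let $f_t=(1-t)f+tg$, so that $f_t\ge t\mu$ for $t\le1/2$. If $\epsilon K\le t\le1/2$, then $f_t-\epsilon a\ge0$ and $f_{t+\epsilon}=(f_t-\epsilon a)+\epsilon b$. Therefore $W_p^p(f_t,f_{t+\epsilon})\le\epsilon W_p^p(a,b)$.

Cross each interval $[2^{-j-1},2^{-j}]$, $j\ge1$, in $K$ equal steps. The triangle inequality gives $W_p(f,f_{1/2})\le CK^{1-1/p}W_p(a,b)$. The same argument applies to $g$. □

We say that a signed measure $\eta$ *has cost $\lesssim\omega$ in a set $S$* if $\eta=a-b$ for nonnegative measures of equal mass such that

$$a,b\lesssim\mu\mathbf 1_S,\qquad W_p^p(a,b)\lesssim\omega.$$

Costs add over any family of sets in which each point is covered $\lesssim1$ times. By Lemma 3.1, it is enough to decompose $e$ in this way with total cost $\lesssim\Gamma_n(\sigma)$.

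The simplest choice is $a=\eta_+$ and $b=\eta_-$. If $\eta$ has mass zero and $|\eta|\le C\mu\mathbf 1_S$, it gives cost at most $(\operatorname{diam}S)^p\,|\eta|(\mathbb R^d)$. We call this a *direct move*.

### 3.2 Transport within level sets

We use the decomposition into L-regular cells of Kurdyka [4], in the form with parameters given in [5, Section 1]. The part that we need is as follows.

*Each bounded member of a semialgebraic family of subsets of $\mathbb R^d$ is, up to a null set, a disjoint union of at most $C$ of its subsets, each of which has the form*

$$\{(x',x_d):x'\in S',\ \xi(x')<x_d<\zeta(x')\}$$

*in suitable orthonormal coordinates. Here $S'$ is open, and $\xi<\zeta$ are $C^1$ functions with gradients bounded by $C$. The constant depends only on the family, and $S',\xi,\zeta$ range over finitely many semialgebraic families.*

**Lemma 3.2.** *Let $P$ be a polynomial of degree at most $m$, let $t>0$, and let $S$ be the part of a cube of side at most $Cr$ where $t\le P<2t$. There are $\lesssim1$ disjoint open pieces $A\subset S$ that cover $S$ up to volume $\lesssim r^dn^{-2}$ and have the following property. If $\eta$ vanishes outside $A$, $\int\eta=0$ and $|\eta|\le\lambda$ for a constant $\lambda>0$, then*

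$$W_p^p(2\lambda\mathbf 1_A+\eta,\ 2\lambda\mathbf 1_A)\le Cr^p\lambda^{-1}\int\eta^2.$$

*Proof.* After rescaling into the unit ball, the sets $S$ belong to one semialgebraic family. We claim that each member of any semialgebraic family in the unit ball contains $\lesssim1$ disjoint pieces that cover it up to volume $\lesssim n^{-2}$. Each piece is to be the image of $(0,1)^d$ under a $C^1$ diffeomorphism $\Phi$ with

$$\|D\Phi\|\le C,\qquad \sup|\det D\Phi|\le2^d\inf|\det D\Phi|.$$

In dimension one the set is a bounded number of intervals and points. In higher dimension, apply the decomposition above and discard the part where $\zeta-\xi<n^{-2}$. Divide the rest of each base $S'$ into $O(\log n)$ sets on which $\zeta-\xi$ varies by at most a factor two. These sets again belong to fixed semialgebraic families, so induction supplies maps $\Phi'$ into them. Put

$$\Phi(y',y_d)=\big(\Phi'(y'),\ \xi(\Phi'(y'))+y_d\,(\zeta-\xi)(\Phi'(y'))\big).$$

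Its derivative is bounded, and its Jacobian is that of $\Phi'$ times $\zeta-\xi$. This proves the claim.

Return to the original scale and let $p'=p/(p-1)$. Changing variables in the Poincaré inequality of the cube gives

$$\inf_{a\in\mathbb R}\|\varphi-a\|_{L^{p'}(A)}\le Cr\|\nabla\varphi\|_{L^{p'}(A)}\qquad(\varphi\in C_c^\infty(\mathbb R^d)).$$

By the Hahn–Banach theorem there is a field $V$, zero outside $A$, with $\operatorname{div}V=-\eta$ on $\mathbb R^d$ and $\|V\|_p\le Cr\|\eta\|_p$. The path $2\lambda\mathbf 1_A+u\eta$, $0\le u\le1$, solves the continuity equation with flux $V$, and its density is at least $\lambda$ on $A$. The dynamic transport inequality [6, Theorem 8.3.1] bounds the cost by $\lambda^{1-p}\|V\|_p^p$. Finally, $|\eta|^p\le\lambda^{p-2}\eta^2$. □

### 3.3 Transport away from the median root

For $k\ge2$ put

$$\beta_k=\min\Big\{\frac{p+1}k,\ \frac12\Big\}.$$

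**Lemma 3.3.** *Let $I$ be a cell, let $P$ be a polynomial of degree at most $m$ that is positive on $I^*$, and put $b=\sup_IP$. There are an even integer $k\in[0,m]$ and a Borel map $T:I\to I^*$, determined by $I$ and $P$, with these properties.*

*(a) We have $T_\#\mathbf 1_I\le C$ and $P\circ T\asymp b$. If $k=0$, then $T$ is the identity.*

*(b) We have $\max_{k\le j\le m}\sigma^j\|\nabla^jP(x_I)\|\ge cb$.*

*(c) Suppose that $k\ge2$, that $\mu\ge(P-\varepsilon)_+$ on $I^*$ for some $\varepsilon>0$, and that $0\le\psi\le\tau\mathbf 1_I$. Then*

$$W_p^p\big(\mu\mathbf 1_{I^*}+\psi,\ \mu\mathbf 1_{I^*}+T_\#\psi\big)\le C\sigma^p|I|\,\tau\Big(\frac{\tau+\varepsilon}b\Big)^{\beta_k}\log\Big(2+\frac b\varepsilon\Big).$$

*Proof.* Rescale so that $\sigma=b=1$ and $x_I=0$.

**The map.** Fix a finite set of nonzero points $z$ in the unit ball on which no nonzero polynomial of degree at most $m$ vanishes identically. Let $\mathcal V$ be the set of their directions. Equivalence of norms gives $\max_zP(x+z)\ge c_*$ for every $x\in I$, with a constant $c_*>0$.

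Parametrize a line of direction $v\in\mathcal V$ that meets $I$ by $y=v\cdot x$. Call the line *good* if $P\ge c_*$ somewhere on its segment $|y|\le C_0$. Every point of $I$ lies on a good line, and we assign it to the first such line in a fixed ordering of $\mathcal V$.

On a good line, let $z_1,\dots,z_{k'}$ be the complex roots of $P$ with $|z_i|\le2C_0$, counted with multiplicity. None is real, because $P>0$ on $I^*$. Hence $k'$ is even. The factor belonging to any other root varies in modulus by at most a factor three on $|y|\le C_0$. Writing $a_i=\operatorname{Re}z_i$, we obtain

$$P(y)\ge c\prod_{i=1}^{k'}|y-a_i|\qquad(|y|\le C_0).\tag{5}$$

If $k'=0$, the points assigned to the line stay fixed. Otherwise let $y_0$ be the $(k'/2)$th smallest of the $a_i$. Send an assigned point $y\ge y_0$ to $y+j$ and an assigned point $y<y_0$ to $y-j$. In each case take the first $j\in\{1,\dots,m+1\}$ that maximizes $P$ at the destination. By Lagrange interpolation this value of $P$ is at least a positive constant.

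These rules are semialgebraic and use boundedly many translations. Let $k$ be the largest $k'$ among good lines. Then (a) holds.

For (b), take a good line with $k'=k$. On it, $P$ is a monic polynomial of degree $k$ with bounded coefficients times a quotient. Long division bounds the coefficients of the quotient by a constant times those of $P$ in degrees at least $k$. One of the latter is therefore bounded away from zero, which gives (b).

**The cost.** Fix a good line with $k'\ge2$, and restrict $\psi$ to the points assigned to it. On the segment $|y|\le C_0$ put $\lambda=(P-\varepsilon)_+/|\mathcal V|$. Couple $\lambda+\psi$ and $\lambda+T_\#\psi$ monotonically, and let $J$ be the difference of their distribution functions. Write

$$W=|y-y_0|,\qquad\delta=\min_i|y-a_i|.$$

Since $T$ moves mass away from $y_0$, we have $|J(y)|\le\tau W$.

The mass that crosses $y$ in the monotone coupling is at most $|J(y)|$. Suppose a coupled pair bounds an interval $H$ containing $y$. Its endpoints have the same quantile level, so $\lambda(H)\le|J(y)|$. Let $\Delta(y)$ be the supremum of the lengths of such intervals, or zero if there is none. The cost on the line is then at most

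$$\int\tau W\,\Delta(y)^{p-1}\,dy.\tag{6}$$

Put $q=\max(k/2,p+1)\ge3$ and $w=(\tau+\varepsilon)^{1/(2q)}$. At least half of $H$ lies at distance at least $|H|/(4m)$ from every $a_i$. At such points $y'$ we have $|y'-a_i|\ge c(|H|+|y-a_i|)$. Since $y_0$ is a median, at least $k'/2$ of the $a_i$ are at distance at least $W$ from $y$. All distances are bounded, so (5) gives

$$\int_HP\ge c\,|H|\,(|H|+\delta)^q(|H|+W)^q.$$

On the other hand, $\lambda(H)\le\tau W$ implies $\int_HP\le Cw^{2q}(|H|+W)$. Therefore

$$\Delta\,(\Delta+\delta)^q(\Delta+W)^{q-1}\le Cw^{2q}.$$

In particular $\Delta\le Cw$, and the region $W\le w$ contributes at most $C\tau w^{p+1}$ to (6).

On the shell $2^iw\le W\le2^{i+1}w$, the same inequality gives

$$\Delta\le Cw_i\min\{1,(w_i/\delta)^q\},\qquad w_i=2^{-i(q-1)/(q+1)}w\le2^{-i/2}w.$$

Here $\delta$ is the distance to at most $m$ points and $q(p-1)>1$. Thus the integral of $\Delta^{p-1}$ over the shell is at most $Cw_i^p$. The shell contributes at most $C\tau w^{p+1}2^{i(1-p/2)}\le C\tau w^{p+1}$ to (6).

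There are $O(\log(2+1/\varepsilon))$ shells, and $w^{p+1}=(\tau+\varepsilon)^{\beta_k}$. Integrate over parallel lines and sum over $\mathcal V$. The measures $\lambda$ add up to at most $\mu\mathbf 1_{I^*}$, and the unused mass is coupled to itself. This proves (c). □

### 3.4 Counting degenerate cells

Fix $c_1>0$. For $2\le k\le m$ and $\rho\ge\sigma^\alpha$, say that a cell has *type* $(k,\rho)$ if

$$\rho\le\rho_I<2\rho,\qquad\max_{k\le j\le m}\sigma^j\|\nabla^j\mu(x_I)\|\ge c_1\rho.$$

Define the length $\ell\ge\sigma$ of the type by

$$\rho=\ell^{\alpha-k}\sigma^k.\tag{7}$$

If a cell of this type exists, then $c_1\rho\le2L\sigma^k$, and so $\ell\le C$.

**Lemma 3.4.** *For dyadic $r\in[\sigma,1]$, the number of $r$-cubes containing a cell of type $(k,\rho)$ is $\lesssim r^{1-d}/\ell$. In particular, the cells of this type have total volume $\lesssim\sigma/\ell$.*

*Proof.* The count is trivial if $r\ge c\ell$, so assume $r<c\ell$ with $c$ small. Let $x$ be the center of such a cell, and put $\Lambda=\max_{j\le m}r^j\|\nabla^j\mu(x)\|$.

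By (4), the terms with $j<k$ are at most $C\rho(r/\sigma)^k$. Some term with $j\ge k$ is at least $c_1\rho(r/\sigma)^k$. Hence some term with $j\ge k$ is comparable to $\Lambda$, and

$$\Lambda\ge c_1\ell^{\alpha-k}r^k\ge r^\alpha.$$

Choose a partial derivative $F$ of $\mu$ of order $j-1$, and a coordinate $i$, with $|\partial_iF(x)|\asymp\Lambda r^{-j}$. By Taylor's formula, on a ball of radius $c'r$ about $x$ we have

$$|\partial_iF|\ge\lambda,\qquad|F|\le C\lambda r,\tag{8}$$

where $\lambda\asymp\Lambda r^{-j}$ is dyadic. It satisfies $c\ell^{\alpha-j}\le\lambda\le C$, so there are $O(\log n)$ possible triples $(F,i,\lambda)$.

Fix a triple and a line parallel to the $i$th axis. Cover its intersection with the unit ball by $O(1/\ell)$ intervals of length $c''\ell$. If $c''$ is small, then on each interval $\partial_iF$ is within $\lambda/4$ of a polynomial of degree at most $m$. The set where this polynomial has modulus at least $3\lambda/4$ consists of boundedly many subintervals. On each of them $F$ is monotone with $|\partial_iF|\ge\lambda/2$, so (8) holds on a length at most $Cr$.

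The set defined by (8) therefore has volume at most $Cr/\ell$. Choose one of the balls above for each $r$-cube being counted. These balls have bounded overlap, and comparing volumes gives the count. The last assertion is the case $r=\sigma$. □

## 4 Upper bound at every noise level

The estimator selects a density that passes polynomially many local tests. To compare two such densities, we replace their difference at each scale by finitely many masses per cube. The sets carrying those masses are built from a polynomial model of $f+g$, which keeps the number of tests small.

### 4.1 The estimator

Choose a bounded function $H$ supported in the unit ball such that $K=H*\gamma_1$ has integral one and vanishing moments of orders $1,\dots,m+\lceil p\rceil$. These conditions prescribe the moments of $H$ through a triangular system, and a polynomial on the ball realizes them. Let $H_\sigma$ and $K_\sigma$ be the rescalings that preserve integrals, and put $\bar e=K_\sigma*e$.

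Suppose $\chi$ is smooth, is supported in an $r$-cube, and satisfies $\|\nabla^j\chi\|\le C_jr^{-j}$. Then

$$\|e-\bar e\|_\infty\le C\sigma^\alpha,\qquad\Big|\int\chi\,(e-\bar e)\Big|\le Cr^{d-p}\sigma^{\alpha+p}.\tag{9}$$

The first bound is Taylor's formula. For the second, apply Taylor's formula to $z\mapsto\int\chi(x)e(x-z)\,dx$. Its derivatives of order $m+\lceil p\rceil$ are $(\alpha-m)$-Hölder with constant $Cr^{d-\lceil p\rceil}$, and $\sigma\le r$.

For a bounded, compactly supported $\varphi$, let $\varphi^H(y)=\int\varphi(x)H_\sigma(x-y)\,dx$. Then $\mathbb E\varphi^H(Y_i)=\int\varphi\,(K_\sigma*f)$. Call $g\in\mathcal H$ *accepted* if, for every $\varphi$ in a finite family $\mathcal T_n$,

$$\Big|\frac1n\sum_i\varphi^H(Y_i)-\int\varphi\,(K_\sigma*g)\Big|\le(\log n)^2\Big[\Big(\frac1n\int(\varphi^H)^2\,(g*\gamma_\sigma)\Big)^{1/2}+\frac{\|\varphi^H\|_\infty}n\Big].$$

The family $\mathcal T_n$ consists of the test functions used in Sections 4.2–4.5. Each is produced by a fixed rule from a scale, at most two cubes, at most three polynomials in a fixed set of size $n^C$, and an index taking $\lesssim1$ values. We include the outcomes for all inputs on which these rules are defined. Thus $\mathcal T_n$ is deterministic and has at most $n^C$ members.

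Let $\widehat f$ be the first accepted member of a fixed countable subset of $\mathcal H$ that is dense in the uniform norm. If there is none, use a fixed member of $\mathcal H$. By Bernstein's inequality, with probability at least $1-1/n$ the true density passes every test with half the tolerance. By continuity, the dense subset then contains an accepted member. The other event contributes at most $2^p/n$ to the risk.

It remains to prove the following deterministic statement.

**Proposition 4.1.** *If $f$ and $g$ are accepted, then $W_p^p(f,g)\lesssim\Gamma_n(\sigma)$.*

Fix such a pair, and let $\langle\varphi\rangle_I$ be the average of $|\varphi|$ over $I$. The value $|\varphi^H(y)|$ is at most a constant times the sum of these averages over the cells within distance $\sigma$ of $y$. Subtracting the two acceptance inequalities and using (4) gives

$$\Big|\int\varphi\,\bar e\Big|\lesssim\Big(\frac1n\sum_I|I|\,\rho_I\langle\varphi\rangle_I^2\Big)^{1/2}+\frac1n\max_I\langle\varphi\rangle_I\qquad(\varphi\in\mathcal T_n).\tag{10}$$

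### 4.2 Polynomial models

Let $r_0$ be the least power of two that is at least $\max(\sigma,n^{-1/(\alpha+d)})$. From now on a *scale* is a dyadic $r\in[r_0,1]$. We have $nr^{\alpha+d}\ge1$ and $r_0^{\alpha+p}\le C\Gamma_n(\sigma)$.

For an $r$-cube $Q$, let $Q^*$ be a concentric cube of side $Cr$ containing $I^*$ for every cell $I\subset Q$. Taylor's formula provides polynomials $P,R$ of degree at most $m$ with

$$\mu<P\le\mu+C_1r^\alpha,\qquad|e-R|+|\bar e-R|\le C_1r^\alpha\qquad\text{on }Q^*.\tag{11}$$

Since $r^\alpha\ge1/n$, their coefficients can be taken in a bounded subset of $n^{-1}\mathbb Z$. This is the finite set of polynomials mentioned above.

Put $b_I=\sup_IP$, and fix a constant $C_2$ sufficiently large in terms of $C_1$, $L$ and the constants of Lemma 3.3. A cell $I\subset Q$ is *high* if $b_I\ge C_2r^\alpha$. It is *active* if $\sup_I|R|\ge C_2r^\alpha$. From (11) and equivalence of norms we obtain the following facts.

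- On a high cell, $\rho_I\asymp b_I$, $\rho_I\ge2r^\alpha$ and $\mu(I)\asymp\rho_I|I|$. On every other cell, $\rho_I\le Cr^\alpha$.
- At scale one no cell is high.
- A cell that is not active has $E_I\le C_3r^\alpha$, for a constant $C_3\ge2$.

The active cells satisfy

$$\sum_{I\subset Q\ \mathrm{active}}|I|\,\frac{E_I^2}{\rho_I}\lesssim\frac1n.\tag{12}$$

Indeed, on such a cell $E_I\asymp\sup_I|R|$, $b_I\asymp\rho_I$ and $\int_IR\bar e\ge c|I|E_I^2$. Apply (10) to $\varphi=\sum_{I\ \mathrm{active}}R\mathbf 1_I/b_I$, for which $\langle\varphi\rangle_I\le CE_I/\rho_I\le C$. The sum $X$ in (12) then obeys $X\lesssim(X/n)^{1/2}+1/n$, which proves the bound.

Apply Lemma 3.3 to $P$ on each high cell. The resulting maps combine into a map $T$ from the union of the high cells into $Q^*$, with $T_\#1\le C$.

On $I$, the polynomial $P$ differs by $O(r^\alpha)$ from the Taylor polynomial of $\mu$ at $x_I$. Hence $\sigma^j\|\nabla^j(P-\mu)(x_I)\|\le Cr^\alpha$ for $j\le m$. By Lemma 3.3(b) and the choice of $C_2$, a high cell with $k\ge2$ has type $(k,\rho)$ for some dyadic $\rho\ge r^\alpha$, with a fixed $c_1>0$.

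### 4.3 Basins and the multiscale decomposition

Apply Lemma 3.2 to $\{x\in Q^*:t\le P(x)<2t\}$ for each dyadic $t$ between $r^\alpha$ and $\sup_{Q^*}P$. For a piece $A$ at level $t$, call $B=T^{-1}(A)$ its *basin*, and retain only the nonempty basins. There are $\lesssim1$ of them. By Lemma 3.3(a) and (11),

$$\mu\ge t/2\ \text{ on }A,\qquad|B|\le C|A|,\qquad\rho_I\asymp t\ \text{ whenever }I\text{ meets }B.$$

Let $G$ be the union of the basins and put $U=Q\setminus G$. The set $U$ consists of the cells that are not high, together with a set of volume at most $r^d/n$. Thus

$$\sum_I\rho_I\,|U\cap I|\le Cr^{\alpha+d}.\tag{13}$$

Let $\nu_B$ be the uniform probability on the piece $A$ belonging to $B$. Let $\nu_Q=\mu\mathbf 1_Q/\mu(Q)$, with $\nu_Q=0$ if $\mu(Q)=0$. Since $|e|+|\bar e|\le C\rho_I$ on $I$,

$$\nu_B\int_B(|e|+|\bar e|)\le C\mu,\qquad\int_I(|e|+|\bar e|)\le C\mu(I)\quad\text{for high }I.\tag{14}$$

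Suppose $\psi$ vanishes outside $B$ and $|\psi|\le Ct$. Then $|T_\#\psi|\le Ct$, and $\int(T_\#\psi)^2\le C\int\psi^2$ by Cauchy–Schwarz. Lemma 3.2 shows that

$$T_\#\psi-\nu_B\int\psi\quad\text{has cost}\quad\lesssim\frac{r^p}t\int\psi^2\quad\text{in }Q^*.\tag{15}$$

For a function $\chi$ supported in $Q$, define the signed measure

$$M_Q[\chi]=\nu_Q\int\chi\,(e-\bar e\mathbf 1_G)+\sum_B\nu_B\int_B\chi\,\bar e.$$

Its mass is $\int\chi e$. High cells meet the support of $\mu$, so it depends only on the values of $\chi$ in the ball of radius $1+\sqrt d$.

At each scale fix a smooth nonnegative partition of unity $(\chi_Q)$ on that ball, subordinate to the $r$-cubes, with $\|\nabla^j\chi_Q\|\le C_jr^{-j}$. Put $e_r=\sum_QM_Q[\chi_Q]$. We bound the cost of each term in

$$e=(e-e_{r_0})+\sum_{r_0\le r<1}(e_r-e_{2r})+e_1.\tag{16}$$

### 4.4 Consecutive scales

Let $Q$ be an $r$-cube and $Q'$ a $2r$-cube meeting it. Primes denote the objects belonging to $Q'$. Put $\chi=\chi_Q\chi_{Q'}$. The measure $e_r-e_{2r}$ is the sum, over $O(r^{-d})$ such pairs, of

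$$\begin{aligned}M_Q[\chi]-M_{Q'}[\chi]={}&(\nu_Q-\nu_{Q'})\int\chi\,(e-\bar e\mathbf 1_{G\cup G'})\\&+\sum_B(\nu_B-\nu_{Q'})\int_{B\cap U'}\chi\bar e+\sum_{B'}(\nu_Q-\nu_{B'})\int_{U\cap B'}\chi\bar e\\&+\sum_{B,B'}(\nu_B-\nu_{B'})\int_{B\cap B'}\chi\bar e.\end{aligned}\tag{17}$$

#### 4.4.1 Regions of low density

By (14), every coefficient in the first two lines of (17) is at most $C\mu(Q\cap Q')$ in modulus, and every term there is dominated by $C\mu$. We may therefore use direct moves in $Q^*\cup Q'^*$.

If $S$ is one of $U\cap U'$, $B\cap U'$ or $U\cap B'$, then (10) and (13) give

$$\Big|\int_S\chi\bar e\Big|\lesssim(r^{\alpha+d}/n)^{1/2}.$$

The first coefficient in (17) equals $\int\chi(e-\bar e)+\int_{U\cap U'}\chi\bar e$. By (9) and (3), the first two lines, summed over all pairs, have cost

$$\lesssim\sigma^{\alpha+p}+r^{p}(r^{\alpha-d}/n)^{1/2}\le\Gamma_n(\sigma).$$

#### 4.4.2 Intersections of basins

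Fix $B$ and $B'$, and let $t$ be the level of $B$. We represent the coefficient $\int_{B\cap B'}\chi\bar e$ as the integral of a function $\psi$ on $B\cap B'$ with small local suprema.

On active cells of $Q$, take $\psi=\chi\bar e\,\mathbf 1_{B\cap B'}$. For the other cells put $\theta_I=|B\cap B'\cap I|/|I|$. Those with $\theta_I<1/n$ contribute at most $Cr^d/n$ to the coefficient. We move that amount directly between $\nu_B$ and $\nu_{B'}$, as (14) permits, and set $\psi=0$ on those cells.

Sort the remaining cells into $O(\log n)$ groups, each defined by $\theta\le\theta_I<2\theta$. For one group, let $V$ be its total volume and $S$ its intersection with $B\cap B'$. On $S$ let $\psi$ be the average of $\chi\bar e$ over $S$. These cells are not active, so $|\psi|\le Cr^\alpha\le Ct$. Applying (10) to $\chi\mathbf 1_S$ and dividing by $|S|\ge\theta V$ gives

$$|\psi|\lesssim\Big(\frac t{nV}\Big)^{1/2}+\frac1{nV}.$$

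It follows that $V\psi^2/t\lesssim1/n$. To see this, use the last bound when $nVt\ge1$ and the bound $|\psi|\le Ct$ otherwise.

Write $\Psi_I=\sup_I|\psi|$. Together with (12), we have shown that

$$\Psi_I\le C(E_I+r^\alpha),\qquad\Psi_I\le Ct,\qquad\sum_{I\subset Q}|I|\,\frac{\Psi_I^2}{\rho_I}\lesssim\frac1n.\tag{18}$$

Now decompose

$$(\nu_B-\nu_{B'})\int\psi=\Big(\nu_B\int\psi-T_\#\psi\Big)+\big(T_\#\psi-T'_\#\psi\big)+\Big(T'_\#\psi-\nu_{B'}\int\psi\Big).$$

By (15) and (18), the outer terms have cost $\lesssim r^p/n$. The direct move above obeys the same bound. Summing over pairs gives $\lesssim r^{p-d}/n\le D_n$, by (3) and $nr^{\alpha+d}\ge1$.

We treat the middle term cell by cell, separately for $\psi_+\mathbf 1_I$ and $\psi_-\mathbf 1_I$. Let $\psi_0$ be either function. The measures

$$\mu\mathbf 1_{I^*}+T_\#\psi_0\qquad\text{and}\qquad\mu\mathbf 1_{I^*}+T'_\#\psi_0$$

are at most $C\mu\mathbf 1_{I^*}$. Compare each of them with $\mu\mathbf 1_{I^*}+\psi_0$ by Lemma 3.3(c), with $\varepsilon\asymp r^\alpha$, and apply the triangle inequality. This intermediate measure does not need to be dominated by a multiple of $\mu$.

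A map with $k=0$ contributes nothing. For a map with $k\ge2$, the cell has a type $(k,\rho)$ with $\rho\ge r^\alpha$, and the contribution is $\lesssim\sigma^p|I|\Psi_I((\Psi_I+r^\alpha)/\rho)^{\beta_k}$. By the first inequality in (18), this is

$$\lesssim\sigma^p|I|\left[E_I\Big(\frac{E_I}\rho\Big)^{\beta_k}+\min(\Psi_I,r^\alpha)\Big(\frac{r^\alpha}\rho\Big)^{\beta_k}\right].\tag{19}$$

These contributions are summed in Section 4.6.

### 4.5 The finest and coarsest scales

At $r=r_0$, with $\chi=\chi_Q$, we have

$$\begin{aligned}\chi e-M_Q[\chi]={}&\Big(\chi e\mathbf 1_U-\nu_Q\int_U\chi e\Big)+\sum_B(\nu_B-\nu_Q)\int_B\chi(e-\bar e)\\&+\sum_B\Big(\chi e\mathbf 1_B-\nu_B\int_B\chi e\Big).\end{aligned}$$

By (9), (13) and (14), the terms on the first line are dominated by $C\mu$ and have total variation at most $Cr_0^{\alpha+d}$. Direct moves give cost $\lesssim r_0^{\alpha+p}$ after summing over $Q$.

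For a term on the second line put $\psi=\chi e\mathbf 1_B$. Then $|\psi|\le\mu$ and $\Psi_I\le E_I$. We use (12) on active cells and $E_I^2/\rho_I\le Cr_0^\alpha$ on the others. This gives $t^{-1}\int\psi^2\lesssim r_0^{\alpha+d}$. By (15), the terms $T_\#\psi-\nu_B\int\psi$ have total cost $\lesssim r_0^{\alpha+p}$.

Lemma 3.3(c) applies directly to $\psi-T_\#\psi$ and again gives (19). At this scale the second summand in (19) has total $\lesssim\sigma^pr_0^\alpha\le r_0^{\alpha+p}$.

At scale one there are no basins, so $e_1=\sum_Q\nu_Q\int\chi_Qe$. This measure has mass zero and is dominated by $C\mu$. By (9) and (10), its total variation is $\lesssim\sigma^{\alpha+p}+n^{-1/2}$. A direct move gives cost of the same order.

### 4.6 Summation over the degenerate cells

There are $O(\log n)$ types $(k,\rho)$ with $k$ even and $\rho$ dyadic, and each cell appears in (19) $\lesssim1$ times. Fix a type that occurs, and let $\ell$ be given by (7). For $\sigma\le r\le\rho^{1/\alpha}$ put

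$$\Theta(r,\ell)=\frac{\sigma^{p+1}}\ell\Big(\frac{r^\alpha}\rho\Big)^{\beta_k}\min\Big\{r^\alpha,\ \Big(\frac\rho{n\sigma r^{d-1}}\Big)^{1/2}\Big\}.$$

Consider the second summand in (19) for the terms of Section 4.4 at scale $r$. Sum over the cells of this type, the pairs of cubes and the pairs of basins. By Lemma 3.4 and (18),

$$\sum|I|\lesssim\frac\sigma\ell,\qquad\sum|I|\Psi_I^2\lesssim\frac{r^{1-d}}\ell\cdot\frac\rho n.$$

Cauchy–Schwarz shows that the total is $\lesssim\Theta(r,\ell)$.

In the first summand of (19), the cells with $E_I\le C_3r_0^\alpha$ contribute $\lesssim\sigma^pr_0^\alpha$. For any other cell, take the largest scale $r$ with $E_I>C_3r^\alpha$. Then $E_I\asymp r^\alpha$ and $r^\alpha\le\rho$, and the cell is active in every $r$-cube containing it. By (12) and Lemma 3.4, the cells with this value of $r$ satisfy the last display with $E_I$ in place of $\Psi_I$. They too contribute $\lesssim\Theta(r,\ell)$.

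It remains to check that $\Theta\le C\Gamma_n(\sigma)$. If $1<\ell\le C$, replacing $\ell$ by one and $r$ by $\min(r,\sigma^{k/\alpha})$ changes $\Theta$ by a bounded factor. We may thus assume

$$\sigma\le r\le\rho^{1/\alpha}\le\ell\le1.$$

If $\beta_k=1/2$ or $r^\alpha=\rho$, then

$$\Theta\le\frac{\sigma^{p+1}}\ell\min\Big\{r^\alpha,\Big(\frac{r^\alpha}{n\sigma r^{d-1}}\Big)^{1/2}\Big\}\le r^p\min\big\{r^\alpha,(r^{\alpha-d}/n)^{1/2}\big\}\le D_n.$$

This covers all $k\le2p+2$.

Let $k>2p+2$. In the coordinates $(\log r,\log\ell)$, the allowed region is a triangle with sides $r=\sigma$, $r^\alpha=\rho$ and $\ell=1$. The function $\log\Theta$ is the minimum of two affine functions. Its maximum is therefore attained at a vertex or at a boundary point where the two functions agree.

The side $r^\alpha=\rho$ was just treated. On the side $r=\sigma$ we have $\Theta\le\sigma^{\alpha+p}$. These two sides contain all the vertices. The only remaining candidate has $\ell=1$ and $r^{2\alpha+d-1}=\sigma^{k-1}/n$. There $\rho=\sigma^k$ and

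$$\Theta=r^{\alpha(1+(p+1)/k)}=\Big(\frac{\sigma^{k-1}}n\Big)^{\frac{\alpha(k+p+1)}{k(2\alpha+d-1)}}.$$

Since $k$ is even and $k\le m<\alpha$, this is a term of (1).

The terms of (16) thus have total cost $\lesssim\Gamma_n(\sigma)$. The sets used to realize these costs cover each point $\lesssim1$ times. Lemma 3.1 proves Proposition 4.1, and with it the upper bound in Theorem 2.1. □

## 5 Matching lower bounds

We return to a general $\Sigma$. After a rotation, its top eigenvector is the first coordinate vector. The noise is then a sum of two independent Gaussians, one of which has variance $\sigma^2$ in that coordinate alone. By data processing it suffices to treat this rank-one noise, whose law we denote by $\gamma$.

We use Assouad's argument in the following form. Let $f_\omega\in\mathcal H$ for $\omega\in\{0,1\}^N$. Suppose that adjacent vertices give sample laws at total variation distance at most $1/2$, and that

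$$W_p^p(f_\omega,f_{\omega'})\ge\lambda\,\#\{j:\omega_j\ne\omega'_j\}.$$

Then $\mathcal R_{n,1}(\Sigma)^p\ge cN\lambda$. Indeed, replacing an estimate by a nearest $f_\omega$ at most doubles its error. Under the uniform prior, the number $Z$ of wrong coordinates has mean at least $N/4$, and $Z^{1/p}\ge N^{1/p-1}Z$.

Put $c_0=1/(4\sqrt d)$ and $\Omega=[-c_0,c_0]^d$. Let $f_*$ be a smooth density supported in the unit ball at positive distance from $\Omega$. We take $L_0$ larger than twice the Hölder norms of the finitely many fixed densities used below. The constant $\kappa>0$ is sufficiently small.

### 5.1 The sampling terms

These two bounds are those of [2, Theorem 5]. We include the constructions for the present class.

Mix $f_*$ with a fixed smooth density on $\Omega$, with weight $1/2$ or $1/2+\kappa n^{-1/2}$. The chi-square divergence is $O(\kappa^2/n)$, and mass $\kappa n^{-1/2}$ must cross a fixed gap. This gives the term $n^{-1/2}$.

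Next put $h=n^{-1/(\alpha+d)}$ and take $N\asymp h^{-d}$ disjoint cubes of side $h$ in $\Omega$. In each cube place a smooth nonnegative bump, of height $\kappa h^\alpha$ and width $ch$, at one of two positions. Keep all possible supports at least $ch$ apart, and complete the mass with a multiple of $f_*$.

Adjacent sample laws differ in total variation by at most $C\kappa nh^{\alpha+d}=C\kappa$. Each differing position costs at least $ch^{\alpha+d+p}$. This gives the term $h^{\alpha+p}$.

### 5.2 The inversion term

Let $\sigma>0$, $M=\lceil\log n\rceil$ and $h=\kappa\sigma/M^2$. Let $\zeta(y)=\exp(-1/(c_0^2-y^2))$ on $(-c_0,c_0)$, extended by zero. It obeys the standard bounds $\|\zeta^{(j)}\|_\infty\le C^{j+1}j^{2j}$. Let $\phi\ge0$ be a nonzero smooth even function of period one, supported within $1/8$ of the integers. Define

$$u_\pm(x)=\kappa h^\alpha\,\phi\big(x_1/h\pm\tfrac14\big)\prod_{i=1}^d\zeta(x_i),\qquad f_\pm=u_\pm+\Big(1-\int u_\pm\Big)f_*.$$

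Both densities belong to $\mathcal H$. By reflection, $u_+$ and $u_-$ have the same mass, which is of order $h^\alpha$. The support of $u_+$ is at distance at least $h/4$ from that of $f_-$. Hence $W_p^p(f_+,f_-)\ge ch^{\alpha+p}$.

The function $\phi(\cdot+\frac14)-\phi(\cdot-\frac14)$ has mean zero. It is therefore the $M$th derivative of a periodic function that is bounded independently of $M$. Integrate by parts $M$ times in the convolution with $\gamma$. The $j$th derivative of the one-dimensional noise density has $L^1$ norm at most $\sigma^{-j}\sqrt{j!}$, so Leibniz's rule gives

$$\|(f_+-f_-)*\gamma\|_1\le C\big(ChM^2/\sigma\big)^M\le Cn^{-2}.$$

The two sample laws are asymptotically indistinguishable. This gives the lower bound $c(\sigma/\log^2n)^{\alpha+p}$.

### 5.3 Zeros along a hyperplane

Fix an even $k$ with $2\le k<\alpha$. We may assume $0<\sigma\le c_0/2$. Indeed, the corresponding term vanishes at $\sigma=0$, and for $\sigma>c_0/2$ it is dominated by the bound of Section 5.2.

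Take a smooth density $f_0$, supported in the unit ball, that equals $ax_1^k$ on $\Omega$ for some $a>0$. Put

$$h=\Big(\frac{\sigma^{k-1}}n\Big)^{1/(2\alpha+d-1)}.$$

Choose $N\asymp h^{1-d}$ disjoint cubes of side $h$ in $\Omega$, with centers $z_j=(0,z_j')$. Let $\psi$ be smooth and supported in $(-\frac12,\frac12)^d$, with integral zero. Require that $\psi=1$ on $[-\frac18,\frac18]^d$ and $\psi\ge0$ where $|x_1|\le\frac14$. Set

$$\psi_j(x)=\kappa h^\alpha\psi\Big(\frac{x-z_j}h\Big),\qquad f_\omega=f_0+\sum_j\omega_j\psi_j.$$

Where $\psi_j<0$ we have $f_0\ge a(h/4)^k\ge ch^\alpha$. For small $\kappa$ it follows that $f_\omega\ge f_0/2$ and $f_\omega\in\mathcal H$.

#### 5.3.1 Testing

If $|u|\le1\le v\le2$, then $\exp(yu)\le\exp(yv)+\exp(-yv)$ for every real $y$. Applied to Gaussian densities in the first coordinate, this yields

$$\mathbf 1_{\{|x_1|\le\sigma\}}*\gamma\le C\,\mathbf 1_{\{\sigma\le|x_1|\le2\sigma\}}*\gamma.$$

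Consequently $|\psi_j*\gamma|\le\widetilde\psi_j*\gamma$, where

$$\widetilde\psi_j(x)=C\kappa h^\alpha\,\mathbf 1\{\sigma\le|x_1|\le c_0,\ |x'-z'_j|_\infty\le h/2\}.$$

By Cauchy–Schwarz inside the convolution, the chi-square divergence between adjacent observed densities is at most

$$2\int\frac{(\widetilde\psi_j*\gamma)^2}{f_0*\gamma}\le2\int\frac{\widetilde\psi_j^{\,2}}{f_0}\le C\kappa^2h^{2\alpha+d-1}\sigma^{1-k}=\frac{C\kappa^2}n.$$

For small $\kappa$, adjacent sample laws are thus within $1/2$ in total variation.

#### 5.3.2 Separation

Put $w=c'h^{\alpha/k}$, with $c'\le1/8$ small in terms of $\kappa$. Suppose $\omega_j=1$ and $\omega'_j=0$. The box

$$\{|x_1|\le w,\ |x'-z'_j|_\infty\le h/8\}$$

has $f_\omega$-mass at least $2\kappa h^\alpha w(h/4)^{d-1}$. Its $w$-neighborhood lies in the $j$th cube, where $f_{\omega'}=f_0$. That neighborhood has $f_{\omega'}$-mass at most $4a(2w)^kw(h/2)^{d-1}$, which is less than half the preceding amount when $c'$ is small.

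Every coupling therefore moves mass at least $ch^{\alpha+d-1}w$ from the box by a distance at least $w$. The boxes are disjoint. After exchanging $\omega$ and $\omega'$ if necessary, at least half of the differing coordinates have this orientation.

We may thus take $\lambda=ch^{\alpha+d-1}w^{p+1}$ in Assouad's argument, and

$$\mathcal R_{n,1}(\Sigma)^p\ge c\,h^\alpha w^{p+1}\ge c\Big(\frac{\sigma^{k-1}}n\Big)^{\frac{\alpha(k+p+1)}{k(2\alpha+d-1)}}.$$

The number of terms in (1) is fixed, so the largest of these lower bounds controls their sum. This finishes the proof of Theorem 2.1. □

## 6 Relation to smooth estimation and deconvolution

The closest results are [1] and [2]. The former obtains sharp logarithms in $W_2$ under two-sided curvature, and we take from it the experiment and the covariance completion. The latter treats clean samples on a cube, without requiring the density to vanish smoothly at the boundary. It showed that removing a density floor changes the Wasserstein rate and identified the first two terms of (1). The terms indexed by $k$ need both noise and zeros, and they appear in neither work.

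Dedecker and Michel [7] treat fixed supersmooth noise over moment classes, and Scricciolo [8] studies multivariate deconvolution in $L^1$ and $W_1$. Shrinking noise is considered by Delaigle [9] under density loss and by Durot and Mukherjee [10] in $W_1$. Patschkowski and Rohde [11] show that clean samples estimate a density more accurately where it is small. The construction of Section 5.3 measures what is lost in transport when noise removes that advantage.

Several ingredients of the upper bound have precedents. Lemma 3.1 is a discrete form of the interpolation between two densities used in [12] and [2]. Transport through successive dyadic scales is standard for empirical measures [13]. Approximating a smooth function by local polynomials and then applying semialgebraic geometry follows Yomdin [14], and the cell decomposition is that of [4, 5]. The argument here combines these tools with the transport from the median root in Lemma 3.3 and the count in Lemma 3.4.

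Theorem 2.1 does not determine the powers of the logarithm. Its estimator uses $\alpha$, $L$ and $p$, and no computational efficiency is claimed. The assumption $p\ge2$ enters the quadratic bound in Lemma 3.2 and the sum over shells in Lemma 3.3. The range $1<p<2$ is not settled here.

## References

[1] S. Schubr, *Minimax Wasserstein deconvolution under vanishing and singular Gaussian noise*, Luminary Oddities, 26 November 2026.

[2] J. Niles-Weed and Q. Berthet, *Minimax estimation of smooth densities in Wasserstein distance*, Ann. Statist. **50** (2022), 1519–1540. Theorem numbers refer to arXiv:1902.01778.

[3] S. Chewi, J. Niles-Weed and P. Rigollet, *Statistical Optimal Transport*, Lecture Notes in Mathematics, Springer, 2025.

[4] K. Kurdyka, *On a subanalytic stratification satisfying a Whitney property with exponent 1*, in Real Algebraic Geometry (Rennes, 1991), Lecture Notes in Math. **1524**, Springer, 1992, 316–322.

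[5] K. Kurdyka and A. Parusiński, *Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture*, Adv. Stud. Pure Math. **43** (2006), 137–177.

[6] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[7] J. Dedecker and B. Michel, *Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension*, J. Multivariate Anal. **122** (2013), 278–291.

[8] C. Scricciolo, *Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence*, arXiv:2610.11760, 2026.

[9] A. Delaigle, *An alternative view of the deconvolution problem*, Statist. Sinica **18** (2008), 1025–1045.

[10] C. Durot and D. Mukherjee, *Minimax optimal rates of convergence in monotone shuffled and unlinked regression models under vanishing noise*, Bernoulli **32** (2026), 2244–2270.

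[11] T. Patschkowski and A. Rohde, *Adaptation to lowest density regions with application to support recovery*, Ann. Statist. **44** (2016), 255–287.

[12] R. Peyre, *Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance*, ESAIM Control Optim. Calc. Var. **24** (2018), 1489–1501.

[13] N. Fournier and A. Guillin, *On the rate of convergence in Wasserstein distance of the empirical measure*, Probab. Theory Related Fields **162** (2015), 707–738.

[14] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann. **264** (1983), 495–515.
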